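# A Cubic Worst-Case Lower Bound for Adaptive Ranking with Tunable Granularity in Multi-Armed-Bandit Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far the cost of privacy-preserving adaptive ranking can be reduced. The PPAR algorithm of Chen et al. sorts $K$ arms into classes of a given span at a stated cost of $O(K\ln K)$. The hidden factor depends on how close the arms lie to the class boundaries. We ask whether this factor can be tuned away, and allow an algorithm to return the exact ranking for any granularity $a\le\alpha$ of its choice. For $\alpha\le1/8$, $K\ge\alpha^{-2}$ and error probability $\delta\le1/10$, every algorithm has expected cost $\Omega(K^3\alpha^{-3}\ln(1/\delta))$ on some instance, even without privacy. An $\epsilon$-differentially private algorithm matches this bound up to a constant factor whenever $\epsilon\ge\alpha^2(\ln K)^2/K$. The hard instance uses randomly perturbed arithmetic progressions to steer a class boundary into a crowd of arms, whichever granularity is chosen.**

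***Index Terms*—Adaptive ranking, multi-armed bandits, crowdsourcing, differential privacy, lower bounds**

## I. Introduction

Crowdsourcing platforms rank courses, books and other products by paying workers to score them. A requester often needs only quality classes, and hopes to save the cost of separating similar items. Chen et al. [1] formalized this as *adaptive ranking*. The first class contains the items whose quality is within a given span of the best item, and the rule is repeated on the remaining items. The span, or granularity, is a tunable parameter.

Their PPAR algorithm protects the scores by differential privacy. Its stated cost is $O(K\ln K)$, which they compare with the trivial lower bound $\Omega(K)$. Written in full, the bound is $72K\ln(4K/\delta)/\Delta_{\min}^2$, where $\Delta_{\min}$ is the least distance between an arm and a class boundary. At a fixed granularity some dependence on $\Delta_{\min}$ is unavoidable, because an arm can lie arbitrarily close to a boundary.

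Tunability offers a way out: when a boundary falls in a bad place, the platform can use a finer granularity. Suppose the requester accepts any granularity up to $\alpha$. A random choice gives $\Delta_{\min}=\Omega(\alpha^2/K)$ with constant probability (Lemma 5.2), and the bound of [1] becomes $O(K^3\alpha^{-4}\ln(K/\delta))$. *Can a careful choice bring the cost back to nearly linear in $K$?*

We show that it cannot. Let $\mathcal T^*$ be the least worst-case expected cost of an $\epsilon$-private algorithm with error probability $\delta$. For $\alpha\le1/8$, $K\ge6$ and $\delta\le1/10$, our contributions are as follows.

- We prove the lower bound
$$\mathcal T^*=\Omega\left(\Big(\frac{K^3}{\alpha^2}\min\Big\{\frac1\alpha,\sqrt K\Big\}+\frac{K^2}{\alpha\epsilon}\Big)\ln\frac1\delta\right).\tag{1}$$
It holds even if the algorithm does not report its granularity. The first term does not use privacy.
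- We give a private algorithm whose expected cost on every instance is $O(Q)$, where
$$Q=\frac{K^3}{\alpha^2}\min\Big\{\frac1\alpha,K\Big\}\ln\frac1\delta+\frac{K^2}{\alpha\epsilon}\ln\frac K\alpha\,\ln\frac K{\alpha\delta}.\tag{2}$$
- Consequently $\mathcal T^*=\Theta(K^3\alpha^{-3}\ln(1/\delta))$ when $K\ge\alpha^{-2}$ and $\epsilon\ge\alpha^2(\ln K)^2/K$. In this range and at constant $\delta$, the bound obtained from [1] can be improved by a factor of order $(\ln K)/\alpha$, and no further.

Sec. II reviews earlier work and Sec. III defines the problem. Sec. IV presents the algorithm and Sec. V analyzes it. Sec. VI proves the lower bound, and Sec. VII concludes.

## II. Related Work

Coarse ranking with prescribed class sizes was studied by Katariya et al. [2] and by Karpov and Zhang [3]. The MaxGap problem [4] splits the arms at their largest gap. In these problems the position of one boundary does not determine the next. In adaptive ranking it does, and our construction exploits this dependence.

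The closest problem is finding all arms within a fixed distance of the best, which is the first class of an adaptive ranking. Mason et al. [5] and Al Marjani et al. [6] gave instance-dependent bounds for it. Their lower bounds use the fact that raising a nearly best arm moves the boundary, and we borrow this idea. Our setting adds the difficulty that the algorithm can avoid any particular boundary. Degenne and Koolen [7] characterized problems with several correct answers for a fixed instance as $\delta\to0$. Their result does not identify the worst instance or its dependence on $K$ and $\alpha$. We know of no earlier superlinear lower bound for adaptive ranking with a freely chosen granularity.

Private best arm identification has been studied under fixed confidence [8], [9] and fixed budget [10]. Like Sajed and Sheffet [8], we use each score in only one noisy average. Our algorithm also uses median elimination [11] and a random threshold, a device familiar from replicable learning [12]. The lower bound uses the change of measure of [13] and a coupling argument for privacy in the style of [14].

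## III. System Model and Problem

### A. System Overview

We keep the system of [1]. A platform assigns items to arriving workers and pays one unit per score. Scores are averaged and perturbed before an untrusted third party sees them. The only change is that the requester specifies the coarsest acceptable granularity $\alpha$.

### B. Model

Arm $i\in\{1,\dots,K\}$ has a sequence of i.i.d. scores in $[0,1]$ with unknown mean $\beta_i$, called its quality. The sequences are independent, and a pull reveals the next score of the chosen arm. An algorithm may be randomized and adaptive. Its cost is its number of pulls. Throughout, $\alpha\le1/8$, $K\ge6$ and $\delta\le1/10$, and all hidden constants are absolute.

### C. Tunable Adaptive Ranking Problem

*Definition 3.1 (Adaptive Ranking):* Let $a\ge0$ and let $U_1$ be the set of all arms. While $U_l\ne\emptyset$, put
$$x_l=\max_{i\in U_l}\beta_i,\qquad s_l=x_l-a,\qquad C_l=\{i\in U_l:\beta_i\ge s_l\},\qquad U_{l+1}=U_l\setminus C_l.$$
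The *$a$-ranking* is $(C_1,C_2,\dots)$. We call $x_l$ a *leader* and $s_l$ a *segmentation point*.

This is Definition 3.1 of [1], with its bound on the span applied to the last class as well.

*Definition 3.2 (Tunable Ranking):* An algorithm is *$\delta$-correct* if, on every instance, with probability at least $1-\delta$ it outputs the $a$-ranking for some $a\in[0,\alpha]$.

*Definition 3.3 (Differential Privacy):* An algorithm is *$\epsilon$-private* if changing one entry of the score sequences changes the probability of any set of outputs by a factor of at most $e^\epsilon$. The value $\epsilon=\infty$ imposes no constraint.

Thus $\mathcal T^*$ is the infimum of the worst-case expected cost over $\delta$-correct $\epsilon$-private algorithms. Table I lists the remaining notation.

**TABLE I. Frequent notations**

| Notation | Description |
|---|---|
| $R=\min\{K,\lceil2/\alpha\rceil\}$ | Bound on the number of classes when $a\ge\alpha/2$ |
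| $\varphi(r)=r^{-2}+(\epsilon r)^{-1}$ | Cost scale of a private estimate of accuracy $r$ |
| $r_t=2^{t-11}\alpha/(KR)$ | Accuracy at level $t$ |
| $\zeta_t=8^{-t}\delta/16$ | Error probability of a call at level $t$ |
| $t_{\max}=\lceil\log_2(1/r_0)\rceil$ | Coarsest level, with $1\le r_{t_{\max}}<2$ |

## IV. Algorithm

Algorithm 1 draws a granularity and tries to build its ranking one class at a time. If the trial aborts, it is repeated with a new granularity and fresh scores, until one trial returns. Each iteration has three steps.

- **Leader Estimation:** The best quality among the leader candidates $X$ is estimated.
- **Candidate Pruning:** Arms that appear clearly worse are removed from $X$.
- **Arm Ranking:** Arms that appear clearly above or below the segmentation point are removed from the undecided set $N$.

A trial also aborts before any call that would take its cost above $C_0Q$. The absolute constant $C_0$ is fixed in Lemma 5.4.

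**Algorithm 1: One trial of private tunable ranking**

```
1  Draw a uniformly from [α/2, α];  U ← all arms;  z_t ← 0 for all t
2  while U ≠ ∅ do
3      X ← U;  N ← U;  C ← ∅;  t ← t_max
4      while N ≠ ∅ do
5          z_t ← z_t + |N|
6          if z_t ≥ 4^t or X = ∅ then abort
7          x̂ ← Max(X, r_t, ζ_t)
8          foreach i in X do
9              if Est(i, r_t, ζ_t) < x̂ − 2r_t then remove i from X
10         foreach i in N do
11             y ← Est(i, r_t, ζ_t) − (x̂ − a)
12             if |y| > 2r_t then remove i from N
13             if y > 2r_t then add i to C
14         t ← t − 1
15     Append C to the ranking;  U ← U \ C
16 return a and the ranking
```

Line 6 aborts every iteration at level 0, so $t$ is never negative.

The procedure $\mathrm{Est}(i,r,\zeta)$ collects $n=\lceil2\varphi(r)\ln(3/\zeta)\rceil$ fresh scores of arm $i$. It returns their mean plus Laplace noise of scale $1/(\epsilon n)$. The procedure Max is median elimination [11] run on these estimates.

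**Algorithm 2: Max(X, r, ζ)**

```
1  Y ← X;  k ← 1
2  while |Y| > 1 do
3      Call Est(i, (3/4)^k r/12, 2^(−k) ζ/8) for each i in Y
4      Keep the ⌊|Y|/2⌋ arms with the largest estimates;  k ← k + 1
5  return Est(i, r/2, ζ/2) for the remaining arm i
```

## V. Algorithm Analysis

### A. Adaptive Ranking Analysis

We first bound the error of the two procedures. A call is *accurate* if its error is at most its accuracy parameter.

*Lemma 5.1:* Let $r<2$. Then $\mathrm{Est}(i,r,\zeta)$ is within $r$ of $\beta_i$, and $\mathrm{Max}(X,r,\zeta)$ is within $r$ of $\max_{i\in X}\beta_i$, each with probability at least $1-\zeta$. Their costs are $O(\varphi(r)\ln(3/\zeta))$ and $O(|X|\varphi(r)\ln(3/\zeta))$.

*Proof.* By Hoeffding's inequality and the Laplace tail, Est fails with probability at most $2e^{-nr^2/2}+e^{-\epsilon nr/2}\le\zeta$.

Consider round $k$ of Max, with parameters $r'$ and $\zeta'$. The estimate of the best arm of $Y$ is inaccurate with probability at most $\zeta'$. By Markov's inequality, at least $\lfloor|Y|/2\rfloor\ge|Y|/3$ estimates are inaccurate with probability at most $3\zeta'$. If neither happens, then either the best arm is kept or an accurately estimated arm with at least as large an estimate is kept. So the best quality falls by at most $2r'$. Over all rounds, these losses sum to at most $r/2$ and the failure probabilities to at most $\zeta/2$. Line 5 accounts for the other halves.

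Round $k$ costs $O\big((8/9)^k|X|\varphi(r)(k+\ln(3/\zeta))\big)$, and summing over $k$ gives the stated cost. □

Two kinds of arms need precise estimates. The first lie near a segmentation point. The second lie near a leader whose segmentation point is itself near some arm. We count them by
$$n(r)=\#\{(i,l):|\beta_i-s_l|\le r\},$$
$$p(r)=\#\{(i,l):0\le x_l-\beta_i\le r\text{ and }|\beta_j-s_l|\le r\text{ for some }j\}.$$

*Lemma 5.2:* If $a$ is uniform on $[\alpha/2,\alpha]$, then $\mathbb E\,n(r)\le4KRr/\alpha$ and $\mathbb E\,p(r)\le8K^2r/\alpha$.

*Proof.* Leaders are more than $\alpha/2$ apart, so there are at most $R$ classes. For $a<a'$, induction on $l$ gives $x_l(a')\le x_l(a)$ whenever both exist. Hence $s_l(a')\le s_l(a)-(a'-a)$. For fixed $(i,l)$, the granularities with $|\beta_i-s_l|\le r$ therefore lie in an interval of length $2r$. This gives the first bound.

If $r\ge\alpha/2$, the second bound follows from $p(r)\le K^2$. Otherwise each arm $i$ is counted for at most one $l$, and only if $|\beta_i-\beta_j-a|\le2r$ for some $j$. For each pair $(i,j)$ this has probability at most $8r/\alpha$. □

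The *essential* calls are those in Lines 7 and 11, together with the call in Line 9 on one fixed best arm of $U$. A trial is *clean* as long as all its essential calls have been accurate.

*Lemma 5.3:* A trial stays clean with probability at least $1-\delta/4$, with or without the cost limit. A clean trial that returns outputs the $a$-ranking.

*Proof.* An iteration makes at most $|N|+2\le3|N|$ essential calls. By Line 6, level $t$ has at most $3\cdot4^t$ of them in total. Given the past, each fails with probability at most $\zeta_t$, and $\sum_{t\ge1}3\cdot4^t\zeta_t<\delta/4$.

Suppose the trial is clean and, inductively, $U=U_l$. While the fixed best arm is in $X$, we have $|\hat x-x_l|\le r_t$. Its estimate is then at least $\hat x-2r_t$, so it stays in $X$. In Line 11 we have
$$|y-(\beta_i-s_l)|\le2r_t.\tag{3}$$
Every decision is therefore correct, and $C=C_l$. □

*Lemma 5.4:* For a sufficiently large $C_0$, a trial returns with probability at least $1/2$.

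*Proof.* Run the trial without the cost limit, and count only the iterations that begin while it is clean.

By (3) at level $t+1$, an arm in $N$ at level $t$ satisfies $|\beta_i-s_l|\le4r_{t+1}=8r_t$. At level $t_{\max}$ this bound is trivial. Thus $z_t\le n(8r_t)$, whose mean is at most $2^t/64$ by Lemma 5.2. So Line 6 aborts a clean trial with probability at most $\sum_{t\ge0}2^{-t}/64=1/32$.

Let $\tau_t$ be the expected sum of $|X|$ at the start of the counted iterations at level $t$. An arm of $X$ with $x_l-\beta_i\le8r_t$ is counted by $p(8r_t)$, since $N\ne\emptyset$. Any other arm of $X$ survived level $t+1$ with an estimate of at least $x_l-3r_{t+1}>\beta_i+r_{t+1}$. That call was inaccurate, which has conditional probability at most $\zeta_{t+1}\le1/4$. Hence, with $\tau_{t_{\max}+1}=0$,
$$\tau_t\le64K^2r_t/\alpha+\tau_{t+1}/4.$$
Downward induction gives $\tau_t\le128K^2r_t/\alpha$. The expected sum of $|N|$ at level $t$ is at most $\mathbb E\,n(8r_t)\le32K^2r_t/\alpha$.

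By Lemma 5.1, the counted iterations have expected cost
$$O\left(\sum_{t=0}^{t_{\max}}\frac{K^2}{\alpha}\Big(\frac1{r_t}+\frac1\epsilon\Big)\Big(t+\ln\frac1\delta\Big)\right)=O(Q).$$
By Markov's inequality, we can choose $C_0$ so that this cost exceeds $C_0Q$ with probability at most $1/4$. The trial then fails to return with probability at most $\delta/4+1/32+1/4<1/2$. □

*Theorem 5.1:* Repeating Algorithm 1 until it returns is $\delta$-correct and has expected cost $O(Q)$ on every instance.

*Proof.* The expected number of trials is at most 2. Each costs at most $C_0Q$ and returns a wrong ranking with probability at most $\delta/4$. □

### B. Privacy Preserving

*Theorem 5.2:* The algorithm is $\epsilon$-private, even if all results of Est and all assignments are published.

*Proof.* Fix the granularities drawn and a finite sequence of results of Est. These determine which scores each call reads, and no score is read twice. Changing one score therefore shifts at most one Laplace density, of scale $1/(\epsilon n)$, by at most $1/n$. The joint density changes by a factor of at most $e^\epsilon$. The assignments and the output are functions of the granularities and these results. □

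## VI. Lower Bound

We first reduce the lower bound to a geometric construction. A simple version gives the cubic dependence on $K$. The rest of the section obtains the remaining factor $\min\{1/\alpha,\sqrt K\}$.

### A. From Traps to Cost

*Definition 6.1 (Trap):* Take finitely many arms with real qualities. Some of them form disjoint *groups*. The arms of a group $G$ have equal quality, and $G$ has a *lift* $\gamma_G\in(0,\alpha]$. This configuration is a *trap* for a set $I$ if, for every $a\in I$, some class of its $a$-ranking contains a group $G$ of quality $x$ and an ungrouped arm of quality $y$ with
$$x+\gamma_G-y>a.\tag{4}$$
Its *strength* is $\min_G|G|/\gamma_G^2$. Its *extent* is the difference between its largest and smallest qualities.

Traps can be stacked. Place traps for $I$ and $I'$ one above the other, separated by an empty interval longer than every $a\in I\cup I'$. The ranking restarts after this interval, so the result is a trap for $I\cup I'$.

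We use Lemma 1 of Kaufmann et al. [13]. For two Bernoulli instances $\beta,\beta'$, an algorithm that stops almost surely, and an event $E$ determined when it stops,
$$\sum_i\mathbb E_\beta[N_i]\,\mathrm{kl}(\beta_i,\beta_i')\ge\mathrm{kl}\big(\mathbb P_\beta(E),\mathbb P_{\beta'}(E)\big).\tag{5}$$
Here $N_i$ counts the pulls of arm $i$, and kl is the Bernoulli relative entropy. If $\mathbb P_\beta(E)\ge1-\delta$ and $\mathbb P_{\beta'}(E)\le\delta$, the right side is at least $\ln(1/(2.4\delta))$.

*Lemma 6.1:* Suppose a trap for $[0,\alpha]$ has at most $K/2$ arms, extent at most $1/8$ and strength $\Gamma$. Then
$$\mathcal T^*\ge\frac\Gamma6\ln\frac1{2.4\delta}.$$
If it has only one group $G$, then also $\mathcal T^*\ge\dfrac{|G|}{16\epsilon\gamma_G}\ln\dfrac1{4\delta}$.

*Proof.* Place two copies of the trap in $[1/4,3/4]$, separated by an empty interval of length $2\alpha$. Give any remaining arms quality $1/8$. This defines a Bernoulli instance $\beta$, in which each arm of the upper copy has a twin in the lower copy. Call a ranking *mirrored* if two upper arms share a class exactly when their twins do. For every $a\le\alpha$, the $a$-ranking of $\beta$ is mirrored.

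Fix a $\delta$-correct algorithm of finite worst-case expected cost, and let $\mathcal T$ be its expected cost on $\beta$. In each group $G$ of the lower copy, select an arm with the least expected number of pulls and raise its quality by $\gamma_G$. Call the new instance $\beta'$.

For no $a\le\alpha$ is the $a$-ranking of $\beta'$ mirrored. Indeed, the upper copy still lies above all other arms, so it is split as before. One of its classes contains a group and an ungrouped arm satisfying (4). In a mirrored ranking, the raised arm of the twin group would share a class with the twin of the ungrouped arm. Their qualities differ by more than $a$, which is impossible.

Apply (5) to the event that the output is mirrored. On $[1/4,3/4]$ we have $\mathrm{kl}(x,x')\le6(x-x')^2$. So the left side of (5) is at most
$$\sum_G\frac{6\gamma_G^2}{|G|}\sum_{i\in G}\mathbb E_\beta N_i\le\frac{6\mathcal T}\Gamma,$$
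which proves the first claim.

For the second claim, only one arm $i$ is raised. Let $\bar n=\mathbb E_\beta N_i\le\mathcal T/|G|$ and $n=\lfloor4\bar n\rfloor$. Form hybrid score sequences in which the first $n$ scores of arm $i$ follow $\beta$ and all other scores follow $\beta'$. The event that the output is mirrored and $N_i\le n$ has the same probability under the hybrid as under $\beta$. This probability is at least $1-\delta-1/4\ge1/2$.

The hybrid can be coupled with $\beta'$ so that the expected number of differing scores is $n\gamma_G$. With probability at least $3/4$, at most $16\bar n\gamma_G$ scores differ. Applying privacy once for each differing score gives
$$1/2\le e^{16\epsilon\bar n\gamma_G}\,\delta+1/4,$$
and the claim follows. □

*Lemma 6.2:* For $0<\alpha'\le\alpha$ and an integer $M\ge1$, there is a trap for $[0,\alpha']$ with $2M+1$ arms, extent $\alpha'$, and a single group, of size $M$ and lift $\alpha'/M$.

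*Proof.* Put the group at 0 and ungrouped arms at $-j\alpha'/M$ for $0\le j\le M$. The arm with $j=\lfloor aM/\alpha'\rfloor$ lies in the first class and satisfies (4). □

Taking $\alpha'=\alpha$ and $M=\lfloor(K-2)/4\rfloor$ in Lemmas 6.1 and 6.2 gives
$$\mathcal T^*=\Omega\left(\Big(\frac{K^3}{\alpha^2}+\frac{K^2}{\alpha\epsilon}\Big)\ln\frac1\delta\right).\tag{6}$$

### B. Focusing the Segmentation Points

In Lemma 6.2 the segmentation point sweeps a long interval, so the ungrouped arms are spread thinly. We now arrange for a leader to move with $a$ in such a way that its segmentation point usually stays almost still.

Fix an integer $V\ge1$, and rescale so that the granularities of interest are $[V,2V]$. Each $v\in\{V+1,\dots,2V+1\}$ will serve the granularities $a\in[v-1,v)$. Put $q=2^{13}$. Split these integers into at most $q(q+1)$ *families*, according to $v\bmod q$ and $\lfloor q(v-V-1)/V\rfloor$. Distinct members $u,v$ of a family satisfy
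$$q\le|u-v|\le V/q.\tag{7}$$

Choose $b_v$ uniformly from $[v,v+1]$, independently for each $v$. *Lane $v$* is the set of positive multiples of $b_v$ that are at most $20V^2$. Fix a family, and let $S$ be the union of its lanes.

The leaders of the $a$-ranking of $S$ form a decreasing chain. It starts at $\max S$ and moves from $x$ to the largest point of $S$ strictly below $x-a$. Let $x(a)$ be its last point and put $\theta(a)=x(a)-a$. For a member $v$ of the family and $a\in[v-1,v)$,
$$-V<\theta(a)\le\min S\le2V+2.\tag{8}$$
Define
$$\lambda_v=1+\Big\lceil\sup_{a\in[v-1,v)}|\theta(a)|\Big\rceil\le5V.$$

We will show that $\lambda_v$ is typically bounded by a constant. The chain cannot overtake lane $v$, whose spacing exceeds $a$. Away from that lane, it usually takes steps long enough to catch up with it. It therefore ends near $b_v$, and $\theta(a)$ is near 0. The next lemma bounds the probability that the chain fails to catch up.

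A *slow run* of length $m$ for $v$ is a sequence $y_0>\dots>y_m$ of points on the other lanes of the family, with $y_{i-1}-y_i\ge v-1$ for all $i$ and $y_0-y_m\le m(v+2)$. A *cell* is an interval $[n,n+1)$ with $n$ an integer.

*Lemma 6.3:* Let $h$ exceed a sufficiently large absolute constant, let $m=\lceil10\log_2h\rceil$, and let $hV\le n\le20V^2$. The probability that a slow run of length $m$ starts in the cell $[n,n+1)$ is $O(h^{-9})$.

*Proof.* Note that $V\ge h/20$. Call $y_{i-1}-y_i-(v-1)$ the *excess* of step $i$. The excesses are nonnegative and sum to at most $3m$. The same holds when each $y_i$ is replaced by $\lfloor y_i\rfloor$. There are therefore at most $\binom{4m}m\le16^m$ possible sequences of cells. Together they use a fixed set $\mathcal B$ of $O(m^2)$ cells, all above $hV/2$.

*Meeting one cell.* Fix a cell $[n',n'+1)$ in $\mathcal B$ and a set of lanes with least index $u_1$ and largest index $u_2$. The point $db_u$ lies in the cell only if $b_u\in[n'/d,(n'+1)/d)$. For fixed $d$, the probabilities of this sum over $u$ to at most $1/d$, because the intervals $[u,u+1]$ are disjoint. Also $d$ must lie in $[n'/(u_2+1),(n'+1)/u_1]$. The expected number of these lanes meeting the cell is thus at most
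$$\frac{u_2+1}{n'}\Big(1+\frac{n'+1}{u_1}-\frac{n'}{u_2+1}\Big)=\frac{u_2-u_1}{u_1}+O(1/h).\tag{9}$$
This is $O(1/h)$ for one lane. By (7), it is at most $2/q$ for the whole family.

*Repeated lanes.* Suppose $y_i$ and $y_{i+k}$ lie on the same lane $u\ne v$. Then
$$db_u=k(v-1)+E\tag{10}$$
for an integer $1\le d\le3m$, where $E\in[0,3m]$ is the total excess between the two points. Call $u$ *resonant* if $|u-k(v-1)/d|\le3m+1$ for some $1\le k\le m$ and $1\le d\le3m$. Only resonant lanes can occur twice, and they form a deterministic set of size $O(m^3)$. By (9) and independence, ten or more of them meet $\mathcal B$ with probability at most $(O(m^5/h))^{10}=O(h^{-9})$.

No single lane can occur very often. If $k\le q/2$ in (10), then (7) gives
$$|d-k|\,b_u\le\frac q2\Big(\frac Vq+2\Big)+3m<V.$$
So $d=k$ and $E=k(b_u-v+1)$. Since $E\ge0$ and $|u-v|\ge q$, this forces $E\ge q$. Consecutive occurrences of a lane are therefore more than $q/2$ steps apart, or use an excess of at least $q$. Hence each lane occurs at most $1+5m/q$ times.

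*Distinct lanes.* If at most nine resonant lanes meet $\mathcal B$, they supply at most $9(1+5m/q)\le m/2$ points of a slow run. At least $m/2$ other points then lie on distinct lanes. By (9) and independence, $j$ specified cells are met by $j$ distinct lanes with probability at most $(2/q)^j$. A union bound over cell sequences and their subsets gives
$$16^m\cdot2^{m+1}\cdot(2/q)^{m/2}=2^{1-m}\le2h^{-10}.$$
Adding the two probabilities proves the lemma. □

*Lemma 6.4:* $\mathbb E\lambda_v^5=O(1)$, uniformly in $V$ and $v$.

*Proof.* Since $\lambda_v\le5V$, we may assume that $V$ is large. Condition on $b_v$, which does not affect Lemma 6.3. For $a\in[v-1,v)$ we have $a<b_v$, and this gives the following fact.

(∗) If a point of the chain is at least $db_v$, with $d\ge2$ an integer, then the next point exists and is at least $(d-1)b_v$.

**Case 1: The chain never visits lane $v$.** Its first point lies in $[db_v,(d+1)b_v)$, where $d=\lfloor20V^2/b_v\rfloor\ge5V$. Put $m=\lceil10\log_2V\rceil$, and choose a multiple $J$ of $m$ in $[3V,4V]$. By (∗), the first $J$ steps exist, stay above $V^2$, and have total length less than $(J+1)b_v\le J(v+2)$. One of their $J/m$ consecutive blocks is therefore a slow run.

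Apply Lemma 6.3 with $h=V$ to all $O(V^2)$ possible starting cells. The probability that Case 1 occurs for some $a\in[v-1,v)$ is $O(V^{-7})$.

**Case 2: The last visit to lane $v$ is at $db_v$.** Let $w_j$ be the point of the chain $j$ steps later. Every step is longer than $v-1\ge b_v-2$. Together with (∗), this gives
$$(d-j)b_v\le w_j\le(d-j)b_v+2j\qquad(0\le j\le d-1).\tag{11}$$
Thus $0<w_{d-1}-a\le2d$, and in particular $\theta(a)\le2d$. If $2d\le V$, the chain ends at $w_{d-1}$ and $\theta(a)>0$. Otherwise $\theta(a)>-V>-2d$ by (8). In both cases $|\theta(a)|\le2d$.

For large $d$, put $h=d-1$ and $m=\lceil10\log_2h\rceil\le d-2$. By (11), the points $w_1,\dots,w_{m+1}$ form a slow run. It starts in one of three cells that depend only on $d$ and $b_v$. By Lemma 6.3, the probability that Case 2 occurs with this $d$ for some $a\in[v-1,v)$ is $O(d^{-9})$.

Combining the two cases,
$$\mathbb E\lambda_v^5=O\Big(1+\sum_{d\ge1}d^5d^{-9}+V^5V^{-7}\Big)=O(1).\qquad\square$$

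### C. The Hard Instance

We now place ungrouped arms densely near 0, where the segmentation points gather. The rare $v$ with large $\lambda_v$ need larger lifts, and we compensate with larger groups.

*Lemma 6.5:* Let $0<\alpha'\le\alpha$, and let $V\ge1$ and $M\ge25V$ be integers. There is a trap for $[\alpha'/2,\alpha']$ with $O(MV)$ arms, extent $O(V\alpha')$, and strength at least $M^3V^4/\alpha'^2$.

*Proof.* Measure qualities in units of $\alpha'/(2V)$. By Lemma 6.4, we can fix the $b_v$ so that $\sum_v\lambda_v^5=O(V)$. For each family, create the following arms.

1. Put one ungrouped arm at each point of $S$.
2. For each integer $j\in[-V,2V+2]$, divide $[j,j+1]$ into $\lceil MV/\max\{1,j^2\}\rceil$ equal parts. Put an ungrouped arm at each endpoint of a part, provided the endpoint lies below $\min S$.
3. For each member $v$, and each value $x$ taken by $x(a)$ on $[v-1,v)$, put at $x$ a group of $M\lambda_v^4$ arms with lift $\lambda_v^2/(MV)$.

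Each lift is at most one unit, since $\lambda_v\le5V$ and $M\ge25V$. Steps 2 and 3 add no new quality at or above $\min S$, so $x(a)$ is still a leader.

Let $a\in[v-1,v)$ and $j=\lfloor\theta(a)\rfloor$. Then $|j|\le\lambda_v$, so by (8) some endpoint from step 2 lies in $[\theta(a),\theta(a)+\lambda_v^2/(MV))$. If this endpoint is not below $\min S$, then $\min S$ itself lies in that interval. Either way, the interval contains an ungrouped arm of quality $y\le\min S\le x(a)$. This arm is in the class led by $x(a)$, and it satisfies (4) with the group created for $v$ and $x(a)$.

Stack the $O(1)$ families with empty intervals of $4V$ units between them. The result is a trap for $[V,2V]$ with extent $O(V^2)$ units, which is $O(V\alpha')$ in the original scale.

Step 1 uses $O(V^2)$ arms, and step 2 uses $O(V+MV)$. For step 3, note that $x(a)\in[v-\lambda_v,v+\lambda_v]$ and, by (8), $x(a)<4(V+1)$. So $x(a)=db_u$ for some $u$ and some $d\le3$. For each $d$ these points are at least one unit apart. Hence $v$ creates at most $9\lambda_v$ groups, and step 3 uses at most $9M\sum_v\lambda_v^5=O(MV)$ arms.

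In the original scale, a group has lift $\alpha'\lambda_v^2/(2MV^2)$ and size $M\lambda_v^4$. The strength is therefore $4M^3V^4/\alpha'^2$. □

*Theorem 6.1:* For $\alpha\le1/8$, $K\ge6$, $\delta\le1/10$ and $\epsilon\in(0,\infty]$, the lower bound (1) holds.

*Proof.* The privacy term is in (6). For the other term, let $c$ be a small absolute constant and put
$$V=c\min\{1/\alpha,\sqrt K\},\qquad M=50c^2K/V\ge50V.$$
If $V<1$, then (6) already suffices. Otherwise let $k^*=\lceil\frac12\log_2V\rceil$. For $0\le k<k^*$, apply Lemma 6.5 with
$$\alpha_k=2^{-k}\alpha,\qquad V_k=\lceil2^{-k/4}V\rceil,\qquad M_k=\lceil2^{-k/4}M\rceil.$$
Since $2^{-k/4}V\ge1$, we have $M_k\ge25V_k$. This trap has $O(2^{-k/2}MV)$ arms, extent $O(2^{-k}V\alpha)$, and strength at least $2^{k/4}M^3V^4/\alpha^2$.

The remaining granularities lie in $[0,\alpha/\sqrt V]$. Cover them by Lemma 6.2 with a group of $\lceil MV\rceil$ arms. That trap also has strength at least $M^3V^4/\alpha^2$.

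Stack all these traps with empty intervals of length $2\alpha$. We obtain a trap for $[0,\alpha]$ with $O(MV)=O(c^2K)$ arms and extent $O(V\alpha)=O(c)$. For small enough $c$, it satisfies the hypotheses of Lemma 6.1. Its strength is at least $M^3V^4/\alpha^2=\Omega(K^3V/\alpha^2)$, which gives (1). □

*Corollary 6.1:* If $\alpha\le1/8$, $K\ge\alpha^{-2}$, $\delta\le1/10$ and $\epsilon\ge\alpha^2(\ln K)^2/K$, then
$$\mathcal T^*=\Theta\Big(\frac{K^3}{\alpha^3}\ln\frac1\delta\Big).$$

*Proof.* The minima in (1) and (2) both equal $1/\alpha$. Since $\ln(K/\alpha)=O(\ln K)$, the second term of (2) is at most a constant times the first. Apply Theorems 5.1, 5.2 and 6.1. □

## VII. Conclusion

We showed that exact adaptive ranking has worst-case cost cubic in the number of arms for every fixed $\alpha\le1/8$, even when the algorithm may choose any granularity up to $\alpha$. In the range of Corollary 6.1, the minimax expected cost is determined up to an absolute constant, which we have not tried to optimize. In that range a random granularity from $[\alpha/2,\alpha]$ attains the optimal order, and privacy does not change it.

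Two gaps remain outside that range. For $K<\alpha^{-2}$, the first terms of (1) and (2) differ by the factor $\min\{1/\alpha,K\}/\sqrt K$. For smaller $\epsilon$, the privacy terms differ by a factor of $O(\ln^2(K/\alpha))$.
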